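# The convergence radius of the generalized Rayleigh quotient iteration at ill-conditioned eigenvalues

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwetlick and Schreiber proved that the generalized Rayleigh quotient iteration (GRQI) converges locally quadratically to a simple eigenvalue of a holomorphic problem $T(\lambda)x=0$. Their radius of convergence is inversely proportional to the condition number $\kappa$ of the eigenvalue. We show that the unchanged algorithm, in exact arithmetic, has a radius of order $1/\log\kappa$. Here the other data are held fixed: a bound for $\dot T$ on a given disc, lower bounds for the second smallest singular value and for the distance to other eigenvalues, and a bound below $\pi/2$ for the initial angles. We determine the worst-case radius asymptotically, including its constant. The radius estimate extends to defective eigenvalues of geometric multiplicity one, where convergence is linear. Given bounds for $\kappa$ and for the initial error, $O(\log\log\kappa)$ preliminary steps make the radius independent of $\kappa$. This order is optimal among deterministic methods that use values of $T$ and $\dot T$.

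**Key words.** nonlinear eigenvalue problem, generalized RQI, radius of convergence, condition number, bordered matrix

**AMS subject classifications.** 65F15, 65H17, 65Y20

## 1. Introduction.

Let $T$ be a holomorphic function with values in $\mathbb C^{n\times n}$, $n\ge2$. We study the problem

$$T(\lambda)x=0 \tag{1.1}$$

near an eigenvalue $\lambda_*$ with unit right and left eigenvectors $x_*,y_*$. Norms are Euclidean or spectral, and a dot denotes differentiation. If $\lambda_*$ is simple and $M$ bounds $\|\dot T\|$ near $\lambda_*$, the sensitivity of $\lambda_*$ is measured by

$$\kappa=M/|\alpha_*|,\qquad \alpha_*=y_*^H\dot T(\lambda_*)x_* . \tag{1.2}$$

For $T(\lambda)=A-\lambda I$ and $M=1$ this is the usual condition number.

GRQI was designed for large $\kappa$, by Schwetlick and Lösche [11] for linear problems and by Schwetlick and Schreiber [12] for (1.1). Related bordered methods appear in [1, 16]. The main result of [12], its Theorem 7, gives quadratic convergence to a simple eigenvalue if $|\lambda_0-\lambda_*|\le\tau_0$ and the starting vectors make angles at most $\varepsilon_0<\pi/2$ with $x_*,y_*$. The constants in its proof satisfy

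$$\tau_0\le\frac{\cos^6\varepsilon_0}{90\,M\kappa}, \tag{1.3}$$

where $M$ is the derivative bound used there; see [12, (3.5) and (3.13)]. The guarantee is thus weakest for the problems the method was made for.

Later work has improved the order and widened the class of eigenvalues; see the survey [5]. Two-sided Rayleigh functional iteration is locally cubic [10, 13]. Jarlebring [7] computed convergence factors of Newton-type methods, and Szyld and Xue treated inexact solves and multiple eigenvalues [17, 18]. Recent analyses of contour integral and pole finding methods are [8, 14]. As far as we know, the local theorems for Newton-type eigensolvers either leave the neighborhood unspecified or let it shrink at least like $1/\kappa$. For linear problems, Banks, Garza-Vargas and Srivastava [3] give a globally convergent randomized inverse iteration. Each of its steps uses a number of solves that is logarithmic in $n$ and in the eigenvector condition number.

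Section 2 recalls the algorithm. In Section 3 we prove a convergence theorem in which the radius depends only logarithmically on $\kappa$. For a simple eigenvalue and $\varepsilon_0\le\pi/4$ it gives

$$\tau_0\ge\frac{d}{24\,(2+\log 2\kappa)} . \tag{1.4}$$

Here $d$ is the radius of a disc about $\lambda_*$ on which $\|\dot T\|\le M$ and which contains no other eigenvalue, subject to $2Md\le\sigma_{n-1}(T(\lambda_*))$. The number $d$ can stay fixed while $\kappa\to\infty$. The theorem itself requires only geometric simplicity.

Section 4 shows that the logarithm cannot be removed and finds the exact asymptotic constant. In Section 5 we obtain a radius independent of $\kappa$ by $O(\log\log\kappa)$ preliminary steps, and we prove a lower bound of the same order. Section 6 gives examples. In one of them (1.3) is below $2\cdot10^{-15}$, while the new radius exceeds $7\cdot10^{-4}$.

Arithmetic is exact throughout. Holomorphy is essential to our proofs, so the real differentiable case mentioned in [12] is not covered.

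## 2. The algorithm and the idea of the analysis.

For unit vectors $u,v$ define $x,y,\mu$ by

$$C\begin{bmatrix}x\\ \mu\end{bmatrix}=\begin{bmatrix}0\\1\end{bmatrix},\qquad C^H\begin{bmatrix}y\\ \bar\mu\end{bmatrix}=\begin{bmatrix}0\\1\end{bmatrix},\qquad C=C(\lambda,u,v)=\begin{bmatrix}T(\lambda)&v\\u^H&0\end{bmatrix}. \tag{2.1}$$

Where $C$ is nonsingular, $\mu=-y^HTx$ and $\dot\mu=-y^H\dot Tx$; see [12, (2.3), (2.4)]. We use the eigenvalue update in the form [12, (2.5)].

---
**Algorithm 1. GRQI** [12]

**Input:** $\lambda_0$ and unit vectors $u_0,v_0$

**for** $i=0,1,2,\dots$

**S1:** Solve (2.1) at $(\lambda_i,u_i,v_i)$.

**S2:** Set $u_{i+1}=x/\|x\|$, $v_{i+1}=y/\|y\|$. Stop if $\mu=0$.

**S3:** Set $\lambda_{i+1}=\lambda_i-\dfrac{y^HT(\lambda_i)x}{y^H\dot T(\lambda_i)x}=\lambda_i-\dfrac{\mu}{\dot\mu}$.

---

Termination at $\lambda_*$ counts as convergence. Let $\xi$ be the angle between the lines spanned by $u$ and $x_*$, and $\eta$ the angle between those spanned by $v$ and $y_*$. As in [12], $\mathcal K(\varepsilon_0)$ is the set of pairs of unit vectors with $\xi,\eta\le\varepsilon_0$.

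The Newton error is governed by $\ddot\mu/\dot\mu$. Estimating numerator and denominator separately produces the factor $\kappa$ in (1.3). However, a bounded holomorphic function that is small at a point and has no zeros nearby must also have a small derivative there. We apply this fact to $\mu/(\lambda-\lambda_*)$. Since $\mu$ changes with the borderings in every step, we first split it into a factor that depends only on $T$ and a factor that is harmless for all admissible borderings.

## 3. Convergence analysis.

**Definition 1.** Let $M,\sigma>0$ and $0<d\le r\le\ell:=\sigma/(2M)$. We say that $T$ satisfies *Assumption (B)* at $\lambda_*$ with data $(M,\sigma,r,d)$ if

(i) $T$ is holomorphic near the disc $|\lambda-\lambda_*|\le r$, and $\|\dot T\|\le M$ on this disc;

(ii) $T(\lambda_*)$ has rank $n-1$, and its smallest positive singular value is at least $\sigma$;

(iii) there is no eigenvalue with $0<|\lambda-\lambda_*|<d$.

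Such data exist for every isolated, geometrically simple eigenvalue. In particular they exist under Assumption (A) of [12].

Assume (B) and write $z=\lambda-\lambda_*$. Choose unitary matrices $X,Y$ with last columns $x_*,y_*$, and partition

$$\widetilde T(z)=Y^HT(\lambda)X=\begin{bmatrix}B(z)&b(z)\\c(z)&a(z)\end{bmatrix}$$

with scalar $a$. Then $a,b,c$ vanish at $z=0$, and $\|B(0)^{-1}\|\le1/\sigma$. Put

$$p=-B^{-1}b,\qquad q=-cB^{-1},\qquad g=a-cB^{-1}b .$$

**Lemma 2.** *For $|z|\le r$ the matrix $B$ is nonsingular, and*

$$\|B^{-1}\|\le\frac1{M\ell},\qquad \|p\|,\|q\|\le\frac{|z|}{\ell},\qquad \|\dot p\|,\|\dot q\|\le\frac{1+|z|/\ell}{\ell},\qquad |\dot g|\le2M .$$

*Proof.* We have $\|B(z)-B(0)\|\le Mr\le\sigma/2$, so $\|B^{-1}\|\le2/\sigma=1/(M\ell)$. The bounds for $p,q$ follow from $\|b\|,\|c\|\le M|z|$. Those for the derivatives follow from $\dot p=-B^{-1}(\dot b+\dot Bp)$ and $\dot q=-(\dot c+q\dot B)B^{-1}$. Finally,

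$$\widetilde T\begin{bmatrix}p\\1\end{bmatrix}=\begin{bmatrix}0\\g\end{bmatrix},\qquad [\,q\ \ 1\,]\,\widetilde T=[\,0\ \ g\,].$$

Differentiate the first identity and multiply it by $[\,q\ \ 1\,]$. This gives $\dot g=[\,q\ \ 1\,]\,Y^H\dot TX\,[\,p^T\ \ 1\,]^T$, and both outer vectors have norm at most $\sqrt2$. $\square$

Since $\det\widetilde T=g\det B$, the zeros of $g$ correspond to the eigenvalues in the disc. Let $m$ be the algebraic multiplicity of $\lambda_*$, and define

$$g(z)=z^mh(z),\qquad \kappa=\frac{M}{r^{m-1}|h(0)|},\qquad L=\log2\kappa . \tag{3.1}$$

For $m=1$ we have $h(0)=\dot g(0)=\alpha_*$, so this agrees with (1.2), and $\kappa\ge1$. In general $|g|\le2M|z|$, and the maximum principle gives

$$|h(z)|\le2Mr^{1-m}\qquad(|z|\le r). \tag{3.2}$$

Hence $\kappa\ge1/2$ and $L\ge0$.

The two radii $d$ and $r$ enter through the length

$$\Delta=\frac{r\,t}{2\sinh t},\qquad t=\log\frac rd,$$

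with $\Delta=r/2$ if $d=r$. From $t\le\sinh t\le te^t$ we get $d/2\le\Delta\le r/2$.

The next lemma is a version of the classical estimates of Carathéodory and Landau for logarithmic derivatives, cf. [19, §3.9]. We prove it because Section 4 needs the precise constant.

**Lemma 3.** *For $|z|<d$,*

$$\left|\frac{\dot h(z)}{h(z)}\right|\le\frac L\Delta\Big(1-\frac{|z|}d\Big)^{-2}.$$

*Proof.* By scaling we may take $r=1$. Let $z_j$ be the zeros of $h$ in the open unit disc, with multiplicity. They are finite in number, and $t_j:=\log(1/|z_j|)\le t$. By (3.2) and the maximum principle,

$$\frac{h(z)}{2M}=e^{-\varphi(z)}\prod_j\frac{z-z_j}{1-\bar z_jz},\qquad \operatorname{Re}\varphi\ge0,$$

with $\varphi$ holomorphic for $|z|<1$. At $z=0$ this gives $L=\operatorname{Re}\varphi(0)+\sum_jt_j$.

By Carathéodory's inequality, every Taylor coefficient of $\varphi$ of positive order has modulus at most $2\operatorname{Re}\varphi(0)$. Therefore $|\dot\varphi(z)|\le2\operatorname{Re}\varphi(0)(1-|z|)^{-2}$. The logarithmic derivative of the $j$th factor has modulus

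$$\frac{1-|z_j|^2}{|z-z_j|\,|1-\bar z_jz|}\le 2\sinh t_j\,\Big(1-\frac{|z|}d\Big)^{-2}.$$

The function $\sinh t/t$ increases from $1$, so $2\sinh t_j\le t_j/\Delta$ and $2\le1/\Delta$. Adding the estimates proves the lemma. $\square$

We now bring in the borderings. Fix $0<\varepsilon_0<\pi/2$, put

$$\theta=\max\{1,\tan\varepsilon_0\},$$

and call $(u,v)$ *admissible* if $\tan\xi,\tan\eta\le\theta$. For such a pair write

$$X^Hu=u_2\begin{bmatrix}\hat u\\1\end{bmatrix},\qquad Y^Hv=v_2\begin{bmatrix}\hat v\\1\end{bmatrix},$$

with nonzero scalars $u_2,v_2$. Then $\|\hat u\|=\tan\xi$ and $\|\hat v\|=\tan\eta$. Define

$$P=(1+\hat u^Hp)(1+q\hat v)+g\,\hat u^HB^{-1}\hat v. \tag{3.3}$$

**Lemma 4.** *Let $(u,v)$ be admissible and $0<\rho\le r$. Suppose that $|\dot g|\le\nu M$ for $|z|\le\rho$, and that $\delta:=(\theta+\nu\theta^2)/\ell$ satisfies $\delta\rho\le1/8$. Then for $|z|\le\rho$ the matrix $C(\lambda,u,v)$ is nonsingular, and*

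$$\mu=-\frac{g}{\bar u_2v_2P},\qquad |P|\ge\frac34,\qquad \left|\frac{\dot P}P\right|\le4\delta. \tag{3.4}$$

*The angles $\xi_+,\eta_+$ of the vectors $x,y$ from (2.1) satisfy*

$$\tan\xi_+,\ \tan\eta_+\le(1+2\nu\theta)\frac{|z|}\ell\le\frac14 . \tag{3.5}$$

*In particular, the updated borderings are admissible.*

*Proof.* Partition $X^Hx$ into $x_1\in\mathbb C^{n-1}$ and $x_2\in\mathbb C$, and put $\mu'=v_2\mu$. The first block row of the primal system gives $x_1=px_2-B^{-1}\hat v\mu'$. The remaining equations become

$$gx_2+(1+q\hat v)\mu'=0,\qquad (1+\hat u^Hp)x_2-\hat u^HB^{-1}\hat v\,\mu'=1/\bar u_2 .$$

Their determinant is $-P$. Thus $C$ is nonsingular exactly when $P\ne0$, and in that case

$$x_2=\frac{1+q\hat v}{\bar u_2P},\qquad \mu'=-\frac g{\bar u_2P}.$$

We have $|z|/\ell\le\theta|z|/\ell\le1/8$ and $|g|\le\nu M|z|$. Lemma 2 therefore gives

$$|P|\ge\Big(1-\frac{\theta|z|}\ell\Big)^2-\frac{\nu\theta^2|z|}\ell\ge1-2\delta\rho\ge\frac34 .$$

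The derivative of $B^{-1}$ has norm at most $1/(M\ell^2)$. Hence

$$|\dot P|\le2\Big(\frac98\Big)^2\frac\theta\ell+\frac98\,\frac{\nu\theta^2}\ell\le3\delta,$$

which completes (3.4). Finally,

$$\tan\xi_+=\frac{\|x_1\|}{|x_2|}=\left\|p+\frac{gB^{-1}\hat v}{1+q\hat v}\right\|\le\Big(1+\frac87\nu\theta\Big)\frac{|z|}\ell ,$$

and $(1+2\nu\theta)|z|/\ell\le2\delta\rho\le1/4$. The dual system is solved in the same way, with $B^H,q^H,\bar g$ in place of $B,p,g$ and with $u,v$ interchanged. $\square$

By Lemma 2 one may always take $\nu=2$ in the bound for $\dot g$. Where Lemma 4 applies and $0<|z|<d$, we obtain

$$\frac{\dot\mu}\mu=\frac mz+\psi,\qquad \psi:=\frac{\dot h}h-\frac{\dot P}P . \tag{3.6}$$

The function $\psi$ is holomorphic at $z=0$ as well. If $m+z\psi\neq0$, step S3 is defined and maps $z$ to

$$z_+=z-\frac z{m+z\psi}=\Big(1-\frac1m\Big)z+\frac{z^2\psi}{m(m+z\psi)} . \tag{3.7}$$

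These preparations lead to the main result.

**Theorem 5.** *Assume (B), let $0<\varepsilon_0<\pi/2$, and set*

$$\gamma=\frac{\log2\kappa}\Delta+\frac1d+\frac{\theta+2\theta^2/\kappa}\ell,\qquad \tau_0=\frac1{12\gamma},\qquad Q_0=6\gamma,\qquad K_0=\frac{1+4\theta/\kappa}\ell . \tag{3.8}$$

*If $(u_0,v_0)\in\mathcal K(\varepsilon_0)$ and $|\lambda_0-\lambda_*|\le\tau_0$, then GRQI is well defined, $\lambda_i\to\lambda_*$, and*

$$\tan\xi_{i+1},\ \tan\eta_{i+1}\le K_0|\lambda_i-\lambda_*| .$$

*(i) If $\lambda_*$ is simple, then*

$$|\lambda_{i+1}-\lambda_*|\le Q_0|\lambda_i-\lambda_*|^2\le\tfrac12|\lambda_i-\lambda_*|. \tag{3.9}$$

*(ii) If $m\ge2$, then $|\lambda_{i+1}-\lambda_*|\le(1-\frac1{2m})|\lambda_i-\lambda_*|$, and the quotient of successive errors tends to $1-\frac1m$. If the correction in S3 is multiplied by $m$, then (3.9) holds instead.*

*Proof.* Let $|z|\le\tau_0$. Since $\tau_0\le d/12$, Lemma 3 gives $|\dot h/h|\le2L/\Delta\le2\gamma$. Thus $|z\dot h/h|\le1/6$, and integration along a radius gives $|h(z)|\le e^{1/6}|h(0)|$. Using $|z|\le r/12$ and (3.1),

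$$|\dot g|=|z|^{m-1}|h|\,\Big|m+\frac{z\dot h}h\Big|\le12^{1-m}\Big(m+\frac16\Big)e^{1/6}\,\frac M\kappa\le\frac{2M}\kappa .$$

So Lemma 4 applies with $\rho=\tau_0$ and $\nu=2/\kappa$: its $\delta$ is the last term of $\gamma$, and $\delta\tau_0\le1/12$. For every admissible pair it follows that

$$|\psi|\le2L/\Delta+4\delta\le4\gamma,\qquad |z\psi|\le1/3 .$$

The step is therefore defined, and by (3.7)

$$\Big|z_+-\Big(1-\frac1m\Big)z\Big|\le\frac{6\gamma|z|^2}{m^2}\le\frac{|z|}{2m^2}.$$

Hence $|z_+|\le(1-\frac1{2m})|z|\le\tau_0$. By (3.5) the new borderings are admissible and satisfy the stated angle bound. Induction proves all assertions about Algorithm 1.

If the correction is multiplied by $m$, then $z_+=z^2\psi/(m+z\psi)$. This has modulus at most $6\gamma|z|^2$, and the same induction applies. $\square$

For $m=1$ and $\theta=1$ we have $\gamma\le(2L+4)/d$, which gives (1.4). For fixed data, $Q_0$ grows like $\log\kappa$, whereas the corresponding constant in [12] grows like $\kappa$.

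**Remark.** If $\kappa$ is large because another eigenvalue is very close, then $d$ is small and the gain may disappear. The order in $\kappa$ is still never worse than in [12]. Indeed, $t_j\le L$ in the proof of Lemma 3, so $d=r/(2\kappa)$ is always a valid choice. With it, the first two terms of $\gamma$ add up to at most $4\kappa/r$.

The eigenvalue estimates use nothing about the borderings except admissibility. They therefore also hold with fixed borderings, as in the implicit determinant method. The constant $\gamma$ plays the role of Smale's invariant for Newton's method [15], here for a whole family of functions $\mu$ at once.

## 4. The exact asymptotic radius.

Fix the data $(M,\sigma,r,d)$ and the angle $\varepsilon_0$. Let $\mathcal T(\bar\kappa)$ be the class of all problems, of any dimension $n\ge2$, that satisfy (B) with these data at a simple eigenvalue with $\kappa\le\bar\kappa$. Let $\tau(\bar\kappa)$ be the supremum of all $\tau\le r$ such that GRQI is well defined and converges to $\lambda_*$ whenever

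$$T\in\mathcal T(\bar\kappa),\qquad (u_0,v_0)\in\mathcal K(\varepsilon_0),\qquad |\lambda_0-\lambda_*|\le\tau .$$

For large $\bar\kappa$ the rescaled iteration approaches Newton's method for $\zeta e^{\beta\zeta}$, namely

$$F_\beta(\zeta)=\frac{\beta\zeta^2}{1+\beta\zeta}.$$

Such Newton maps are familiar in complex dynamics, cf. [6]. For $\beta\neq0$ the substitution $w=1/(\beta\zeta)$ turns $F_\beta$ into $w\mapsto w^2+w$. Let $\mathcal C$ be the filled Julia set of this polynomial, that is, the compact set of points with bounded orbit. Put

$$c_*=\max\{|w|:w\in\mathcal C\}.$$

The points $-1\pm\mathrm i$ form a cycle, and orbits that reach $|w|>2$ tend to infinity. Hence $\sqrt2\le c_*\le2$. We use the theorem of Fatou and Julia that the repelling periodic points are dense in $\partial\mathcal C$ [9, §§9, 14].

**Theorem 6.** *For all fixed data and every fixed $0<\varepsilon_0<\pi/2$,*

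$$\lim_{\bar\kappa\to\infty}\tau(\bar\kappa)\log\bar\kappa=\frac\Delta{c_*}.$$

*Proof.* Put $\Lambda=(\log2\bar\kappa)/\Delta$ and $\zeta=\Lambda z$. We must show that $\Lambda\tau(\bar\kappa)\to1/c_*$.

*The rescaled step.* For $T\in\mathcal T(\bar\kappa)$ let $\beta_T=\dot h(0)/(\Lambda h(0))$. Lemma 3 gives $|\beta_T|\le1$, and $|\dot h/h|\le4\Lambda$ for $|z|\le d/2$. On that disc Schwarz's lemma yields

$$|\dot h(z)/h(z)-\Lambda\beta_T|\le16\Lambda|z|/d .$$

Fix $R>0$. For large $\bar\kappa$, Lemma 4 applies with $\nu=2$ and $\rho=R/\Lambda$. For $|\zeta|\le R$ and admissible borderings, the new borderings are then admissible, and (3.7) reads

$$\zeta_+=F_{\psi/\Lambda}(\zeta),\qquad \Big|\frac\psi\Lambda-\beta_T\Big|\le\frac1\Lambda\Big(\frac{16R}d+\frac{4(\theta+2\theta^2)}\ell\Big). \tag{4.1}$$

The last bound tends to zero uniformly over the class and the borderings.

*Lower bound.* Let $0<R_0<1/c_*$. For $|\beta|\le1$ and $|\zeta|\le R_0$, the orbit of $\zeta$ under $F_\beta$ avoids the pole and tends to $0$. This is clear if $\beta\zeta=0$. Otherwise $w=1/(\beta\zeta)$ lies outside $\mathcal C$. Its orbit then tends to infinity and avoids the points $0,-1\in\mathcal C$.

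Suppose that, along a sequence $\bar\kappa\to\infty$, there are problems and permitted starts with $|\zeta_0|\le R_0$ for which GRQI fails. Pass to a subsequence on which $\beta_T\to\beta$ and $\zeta_0\to\zeta$. Choose $R$ larger than the modulus of every point of the orbit of $\zeta$ under $F_\beta$.

By (4.1) and induction on $i$, the $i$th iterate exists sufficiently far along the subsequence, has admissible borderings, and satisfies $\zeta_i\to F_\beta^{\,i}(\zeta)$. Choose $i$ with $|F_\beta^{\,i}(\zeta)|<1/24$. Since $1\le\kappa\le\bar\kappa$, we have $\gamma\le\Lambda+O(1)$. Thus eventually $|z_i|\le1/(12\gamma)$.

Theorem 5, with the angle $\arctan\theta$, now gives convergence from the $i$th iterate. This contradiction shows that $\liminf\Lambda\tau(\bar\kappa)\ge1/c_*$.

*Upper bound.* The iteration is invariant under scaling of $T$ and affine changes of $\lambda$, so let $M=r=1$ and $\lambda_*=0$. Take

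$$f(z)=\frac{d-z}{1-dz}\quad\text{if }d<1,\qquad f(z)=\exp\Big(-\frac{1+sz}{1-sz}\Big)\quad\text{if }d=1,$$

where $0<s<1$. In both cases $f$ is holomorphic near the closed unit disc, $|f|\le1$ there, and $f$ has no zero with $|z|<d$. Let $f_1$ be the maximum of $|\dot f|$ on that disc, and set

$$T(z)=\operatorname{diag}(\sigma,g(z)),\qquad g(z)=\frac{z f(z)^k}{1+kf_1}.$$

This problem satisfies (B), with $\kappa=(1+kf_1)|f(0)|^{-k}$. Choose the largest integer $k$ with $\kappa\le\bar\kappa$. Then $k\log(1/|f(0)|)\sim\log\bar\kappa$, so

$$\beta_T\to\beta:=\frac{\Delta\,\dot f(0)/f(0)}{\log(1/|f(0)|)}=\begin{cases}-1,&d<1,\\-s,&d=1.\end{cases}$$

Starting from $u_0=v_0=e_2$, the borderings do not change and GRQI is Newton's method for $g$. By (4.1) its rescaled map tends to $F_\beta$, locally uniformly away from the pole.

A point of largest modulus in $\mathcal C$ belongs to $\partial\mathcal C$. Hence there are periodic points $w\ne0$ with $|w|$ arbitrarily close to $c_*$. The cycle of such a point avoids $0$ and $-1$, so $1/(\beta w)$ lies on a finite, nonzero cycle of $F_\beta$. Let $j$ be its period.

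The function $F_\beta^{\,j}(\zeta)-\zeta$ is not identically zero. By Hurwitz's theorem, the rescaled Newton map therefore has periodic points that tend to $1/(\beta w)$ as $\bar\kappa\to\infty$. From these points GRQI does not converge to $0$. Thus $\limsup\Lambda\tau(\bar\kappa)\le1/|\beta w|$. Let $|w|\to c_*$ and, if $d=1$, let $s\to1$. $\square$

The limit involves only $r$ and $d$. In particular, the initial angles do not affect the leading term.

## 5. An extension with a radius independent of $\kappa$.

Only the regular part $\psi$ of (3.6) grows with $\kappa$. It can be suppressed by averaging a few GRQI quotients over a circle. The formula below is the moment quotient of Delves and Lyness [4], discretized by the trapezoidal rule. That this discretization reproduces an isolated pole exactly is also known, cf. [2]. Our concern is the number of nodes needed.

---
**Algorithm 2. GRQI with start-up**

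**Input:** $\lambda_0,u_0,v_0$, a bound $\rho>0$ for $|\lambda_0-\lambda_*|$, and an integer $k\ge2$

**S1:** For $j=1,\dots,k$ put $\omega_j=2\rho e^{2\pi\mathrm ij/k}$. Solve (2.1) at $(\lambda_0+\omega_j,u_0,v_0)$ and compute there $\phi_j=y^H\dot Tx/y^HTx=\dot\mu/\mu$.

**S2:** Set $S_l=\frac1k\sum_j\omega_j^{\,l+1}\phi_j$ for $l=0,1$, and $\tilde\lambda=\lambda_0+S_1/S_0$.

**S3:** Run Algorithm 1 from $(\tilde\lambda,u_0,v_0)$.

---

Each node costs one GRQI step, and the nodes can be treated in parallel.

**Theorem 7.** *Assume (B) with $\kappa\le\bar\kappa$, and let $(u_0,v_0)\in\mathcal K(\varepsilon_0)$. Put*

$$\gamma_0=\frac1d+\frac{\theta+2\theta^2}\ell,\qquad \bar L=\log2\bar\kappa,\qquad \chi=32\gamma_0\rho .$$

*Suppose that*

$$|\lambda_0-\lambda_*|\le\rho\le\frac1{64\gamma_0},\qquad k\ge\max\Big\{2,\ \frac{2\log(1+\bar L)}{\log(1/\chi)}\Big\}.$$

*Then Algorithm 2 is well defined, and*

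$$|\tilde\lambda-\lambda_*|\le\frac1{24\gamma_0(1+\bar L)}\le\tau_0 . \tag{5.1}$$

*Hence Theorem 5 applies to step S3. For a simple eigenvalue and $0<\epsilon\le1/2$, the error is at most $\epsilon d$ after $k+\lceil\log_2\log_2(1/\epsilon)\rceil$ steps in all.*

*Proof.* On $|z|\le1/(8\gamma_0)$ use Lemma 3 and Lemma 4 with $\nu=2$. Since $\Delta\ge d/2$, they give

$$|\psi|\le2L/\Delta+4\gamma_0\le4\gamma_0(1+L).$$

This disc contains the disc of radius $R=1/(16\gamma_0)$ about $\lambda_0$. The latter contains the nodes, and none of them equals $\lambda_*$. So S1 is defined. Note that $\chi=2\rho/R\le1/2$.

Let $e=\lambda_*-\lambda_0$. The mean of $\omega_j^{\,i}$ over $j$ is $(2\rho)^i$ if $k$ divides the integer $i$, and zero otherwise. Insert (3.6) into $S_l$, expand $m/(\omega_j-e)$ in powers of $e/\omega_j$, and expand $\psi$ about $\lambda_0$ with coefficients $\psi_i$. This gives

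$$S_l=\frac{m\,e^l}{1-(e/2\rho)^k}+E_l,\qquad E_l=\sum_{j\ge1}\psi_{jk-l-1}(2\rho)^{jk}.$$

By Cauchy's estimate and $\chi^k\le1/4$,

$$|E_l|\le4\gamma_0(1+L)R^{l+1}\frac{\chi^k}{1-\chi^k}\le\frac13R^l(1+L)\chi^k .$$

The choice of $k$ gives $\chi^{k/2}\le1/(1+\bar L)$, and therefore

$$(1+L)\chi^k\le\chi^{k/2}\le\min\Big\{\frac12,\frac1{1+\bar L}\Big\}.$$

It follows that $|S_0|\ge\frac45-\frac16>\frac58$. As $|e|\le R/4$,

$$|\tilde\lambda-\lambda_*|=\frac{|E_1-eE_0|}{|S_0|}\le\frac23R(1+L)\chi^k\le\frac1{24\gamma_0(1+\bar L)} .$$

From $\kappa\ge1/2$ we get $\gamma\le2(1+L)\gamma_0$, which proves (5.1). For $m=1$, (3.9) bounds the error after $i$ further steps by $Q_0^{-1}2^{-2^i}\le d\,2^{-2^i}$. $\square$

The radius $1/(64\gamma_0)$ does not involve $\kappa$. Any integer $k\ge\max\{2,\,2\log_2(1+\bar L)\}$ is sufficient, so a crude bound $\bar\kappa$ will do. For instance, $k=16$ covers all $\kappa\le10^{100}$.

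The double logarithm cannot be avoided, even by a method that knows the eigenvectors and sees the full matrices.

**Theorem 8.** *Fix the data, $\lambda_0$, and $0<\rho\le r$. Consider a deterministic method that evaluates $T$ and $\dot T$ at $k$ adaptively chosen points of the disc $|\lambda-\lambda_0|\le2r$ and then returns a number $\tilde\lambda$. Suppose that*

$$\Big(\frac{32r}\rho\Big)^{2k}\le\frac1{10}\log\frac{\bar\kappa}{25}. \tag{5.2}$$

*Then there is a $2\times2$ problem in $\mathcal T(\bar\kappa)$, holomorphic near that disc, with $x_*=y_*=e_2$ and $|\lambda_0-\lambda_*|\le\rho$, for which $|\tilde\lambda-\lambda_*|\ge\rho/2$.*

*Proof.* Normalize $M=r=1$ and $\lambda_0=0$. We use problems $T=\operatorname{diag}(\sigma,G(\lambda))$ and answer every evaluation with $G=\bar\kappa^{-1/2}$, $\dot G=0$. Let $z_1,\dots,z_k$ be the points the method then chooses, and put $\Omega(\lambda)=\prod_j(\lambda-z_j)^2$.

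By Chebyshev's extremal property, a monic polynomial of degree $k$ reaches modulus at least $(\rho/4)^k$ on any interval of length $\rho$. Choose $s\in[-\rho/2,\rho/2]$ with $\prod_j|s-\operatorname{Im}z_j|\ge(\rho/4)^k$. Then

$$|\Omega(w)|\ge(\rho/4)^{2k}\qquad\text{on the line }\operatorname{Im}w=s .$$

Let $\lambda_*$ be either of the points $\pm\rho/2+\mathrm is$, and let $w_*=4+\mathrm is$. Integrating along the line, define

$$\varphi(\lambda)=\int_{\lambda_*}^{w_*}\frac{\Omega(w)-\Omega(\lambda)}{\Omega(w)(w-\lambda)}\,dw,\qquad G(\lambda)=\bar\kappa^{-1/2}\,\frac{\lambda_*-\lambda}{w_*-\lambda}\,e^{\varphi(\lambda)} .$$

The function $\varphi$ is a polynomial. So $G$ is holomorphic for $|\lambda|<4$, and its only zero is the simple zero $\lambda_*$. Off the segment of integration,

$$G(\lambda)=\bar\kappa^{-1/2}\exp\Big(-\Omega(\lambda)\int_{\lambda_*}^{w_*}\frac{dw}{\Omega(w)(w-\lambda)}\Big).$$

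No $z_j$ lies on the segment, and $\Omega$ vanishes at least twice at each $z_j$. Hence $G$ agrees with all the answers given.

The segment has length at most $4.5$. For $|\lambda|=6$ we have $|w-\lambda|\ge1.9$ on it, and $|\Omega(\lambda)|\le8^{2k}$. The maximum principle and (5.2) give

$$|\varphi(\lambda)|\le5(32/\rho)^{2k}\le\log(\sqrt{\bar\kappa}/5)\qquad(|\lambda|\le6).$$

Thus $|G|\le4/5$ for $|\lambda|\le3$. By Cauchy's estimate $|\dot G|\le1$ for $|\lambda|\le2$, and so on the unit disc about $\lambda_*$. Moreover,

$$|\dot G(\lambda_*)|=\frac{\bar\kappa^{-1/2}|e^{\varphi(\lambda_*)}|}{|w_*-\lambda_*|}\ge\frac1{\bar\kappa}.$$

Both choices of $\lambda_*$ therefore give problems in $\mathcal T(\bar\kappa)$. The method returns the same number for both, and their eigenvalues are a distance $\rho$ apart. $\square$

Fix the data and $\rho\le1/(64\gamma_0)$. By Theorems 7 and 8, the number of evaluations needed to bring an error of at most $\rho$ below $\rho/2$, for every problem in $\mathcal T(\bar\kappa)$, has exact order $\log\log\bar\kappa$ as $\bar\kappa\to\infty$.

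## 6. Examples.

The figures below are evaluations of the formulas above.

**Example 1 (a standard eigenvalue problem).** Let $T(\lambda)=A-\lambda I$, where $A$ is upper bidiagonal of order $k+1\ge3$, with diagonal $(0,1,\dots,1)$ and superdiagonal entries $-2$. For $\lambda_*=0$ we have $x_*=e_1$, and $y_*$ is proportional to $(1,2,\dots,2^k)^T$. So

$$\kappa=\sqrt{(4^{k+1}-1)/3}.$$

Deleting the first column and the last row of $A$ leaves $-2I$ plus a shift matrix, whose singular values are at least $1$. Hence (B) holds for every $k$ with $M=\sigma=1$ and $r=d=1/2$.

For $k=40$ and $\varepsilon_0=\pi/4$ we have $\kappa\approx1.3\cdot10^{12}$. The right side of (1.3) is below $2\cdot10^{-15}$, while (3.8) gives $\tau_0>7\cdot10^{-4}$.

The logarithmic loss occurs already in this family. For $u=x_*$ and $v=y_*$,

$$\mu(\lambda)=-\frac1{u^HT(\lambda)^{-1}v}=\frac{\kappa\lambda}{\sum_{j=0}^k4^j(1-\lambda)^{-j}},\qquad \frac{\dot\mu}\mu=\frac1\lambda-\frac{J(\lambda)}{1-\lambda}.$$

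For $0<\lambda<1$, $J(\lambda)$ is the mean of $j$ under the weights $4^j(1-\lambda)^{-j}$, so $k-J\le\sum_{i\ge1}i4^{-i}<1$. Thus $\dot\mu/\mu$ is positive for small $\lambda>0$ and negative at $1/k$. GRQI therefore breaks down from some $\lambda_0\in(0,1/k)$, and $k\sim\log_2\kappa$.

**Example 2 (inverse iteration and RQI).** Let $\lambda_*$ be a simple eigenvalue of any matrix $A$, with $\kappa\ge1/\sin\varepsilon_0$. Let $u_0$ be the normalized projection of $x_*$ onto $y_*^\perp$. Then $\sin\xi_0=1/\kappa$, so $\xi_0\le\varepsilon_0$.

The hyperplane $y_*^\perp$ is invariant under every resolvent of $A$ and does not contain $x_*$. Inverse iteration and the one-sided and two-sided Rayleigh quotient iterations keep their right vectors in it, so these vectors cannot converge in direction to $x_*$. Thus no analogue of Theorem 5 on $\mathcal K(\varepsilon_0)$ holds for these methods, however small the radius.

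**Example 3 (the angle term).** For $\kappa\ge\sqrt2$ and $\varepsilon_0\ge\pi/4$ take

$$T(\lambda)=\begin{bmatrix}\sigma&M\lambda/\sqrt2\\0&M\lambda/\kappa\end{bmatrix},\qquad \hat u=\theta,\quad \hat v=-\theta .$$

Here $P=1-\lambda(\theta/\sqrt2+\theta^2/\kappa)/(2\ell)$. The bordered matrix is therefore singular at a point with $|\lambda|\le4\ell/(\theta+2\theta^2/\kappa)$. So the last term of $\gamma$ is necessary, up to an absolute factor.

**Example 4 (geometric multiplicity two).** For $0<\alpha\le1/2$ take

$$T(\lambda)=\begin{bmatrix}\alpha\lambda&-\lambda^2\\0&\alpha\lambda\end{bmatrix},\qquad u=v=\frac1{\sqrt2}\begin{bmatrix}1\\1\end{bmatrix}.$$

The only eigenvalue is $0$. It is semisimple with $\dot T(0)=\alpha I$, and $\|\dot T\|\le3$ on the unit disc. The function $u^HT^{-1}v=1/(\alpha\lambda)+1/(2\alpha^2)$ vanishes at $\lambda=-2\alpha$, so $C$ is singular there. A radius of order $1/\log(1/\alpha)$ is therefore impossible, and the rank condition in (B) cannot simply be dropped.

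## 7. Conclusions.

For a simple eigenvalue with the data of Assumption (B) and the initial angle bound fixed, the worst-case radius of GRQI is asymptotically $\Delta/(c_*\log\kappa)$. This replaces the radius of order $1/\kappa$ in [12, Theorem 7] without any change to the algorithm. It also gives a quantitative reason for using GRQI on strongly nonnormal problems whose target eigenvalue is well separated.

A start-up of order $\log\log\kappa$ steps removes the remaining dependence of the radius on $\kappa$, and that order is optimal in the sense of Theorem 8. Rounding errors, inexact solves and the subspace method GJD of [12] are not covered by this analysis.
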